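# Overconfident query-by-committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural query-by-committee copes with noise by multiplying the weight of each contradicted structure by $e^{-\beta}$. We determine what happens when $\beta$ exceeds $\beta^*$, the value prescribed by Bayes' rule. On problems with $N$ structures and informative queries, the worst-case number of rounds changes at $\beta^*$ from polylogarithmic to polynomial in $N$. The exponent is exactly $(\beta-\beta^*)/(\beta+\beta^*)$ for ordinary label queries, and exactly $(\beta-\beta^*)/\beta$ when the expert chooses which part of a query to answer.

## 1 Introduction

Dasgupta and Tosh [3] extended query-by-committee (QBC) [6, 13] to general structures and noisy feedback. Their algorithm has one parameter $\beta$, which sets how heavily a structure is penalized for disagreeing with the expert. Suppose that the correct answer is more likely than any other by a margin $\lambda$, and that the queries are informative, as measured by their *shrinkage*. They show that if $\beta\le\lambda/2$, the posterior concentrates on the target in logarithmically many rounds.

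A learner seldom knows $\lambda$, so it matters how far this restriction can be relaxed. For binary answers with margin $\lambda$, Bayes' rule corresponds to
$$\beta^*=\ln\frac{1+\lambda}{1-\lambda}\ >\ 2\lambda .$$
A larger $\beta$ amounts to underestimating the noise. This might appear harmless. Whatever $\beta$ is, the log-odds of a wrong structure against the target drift downward each time the two are compared, and QBC keeps asking questions on which its committee is divided.

We show that any excess over $\beta^*$ can cause an exponential slowdown, and we find its exact size. Consider problems with $N$ structures, shrinkage at least $1/\mathrm{polylog}\,N$, and prior masses at least $1/\mathrm{poly}\,N$. The worst-case number of rounds is as follows, where the last column is tight up to a factor $N^\epsilon$ for every $\epsilon>0$.

| Feedback | $\beta\le\beta^*$ | $\beta>\beta^*$ |
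|---|---|---|
| Question-answering | $\mathrm{polylog}\,N$ | $N^{(\beta-\beta^*)/(\beta+\beta^*)}$ |
| Partial correction | $\mathrm{polylog}\,N$ | $N^{(\beta-\beta^*)/\beta}$ |

For instance, if 10% of the labels are wrong and the learner assumes 1%, the exponents are about $0.35$ and $0.52$. The difference between them is the price of letting the expert choose what to answer.

In Section 2, we describe the setting. In Section 3, we prove rates of convergence that hold for every $\beta$. In Section 4, we give the matching lower bound for partial correction, on an instance that meets every hypothesis of the rate theorem of [3] except the bound on $\beta$. In Section 5, we give our main construction, the matching lower bound for binary classification with independently flipped labels. We close, in Section 6, with related work.

## 2 Structural QBC with noisy feedback

### 2.1 The algorithm

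Let $\mathcal G$ be a set of $N\ge8$ structures, each a function on a finite set of *atoms*, and let $g^*\in\mathcal G$ be the target. A query is a set of atoms, and $\nu$ is a distribution with full support on the queries. Any two structures differ on some atom of some query. We say that an atom $a$ *hits* $g$ if $g(a)\ne g^*(a)$.

The *uncertainty* and *shrinkage* of $a$ under a distribution $\mu$ on $\mathcal G$ are
$$u(a;\mu)=\Pr_{g,g'\sim\mu}(g(a)\ne g'(a)),\qquad S(\mu,a)=\min_y\mu(\{g:g(a)\ne y\}).$$
Their values on a query are averages over its atoms. If the most popular answer has mass $p$, then $S=1-p$ and $1-p\le u\le1-p^2$. Hence
$$S\le u\le2S.\tag{1}$$

The algorithm starts from a prior $\pi_0=\pi$. In round $t$, it selects a query $q_t$ with probability proportional to $\nu(q)u(q;\pi_{t-1})$. The expert picks an atom $a_t\in q_t$ and returns an answer $y_t$, and
$$\pi_t(g)\propto\pi_{t-1}(g)\exp(-\beta\,\mathbf 1[g(a_t)\ne y_t]).$$
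This is feedback by *partial correction* [2]. *Question-answering* is the case in which every query is a single atom. Let $T$ be the first time at which $\pi_t(g^*)>1/2$.

### 2.2 Assumptions

The first two assumptions are those of the rate theorem in [3]. Fix $0<\lambda<1$.

**Assumption 1.** Given the past, $q_t$ and $a_t$, the probability of the answer $g^*(a_t)$ exceeds that of each other answer by at least $\lambda$.

**Assumption 2.** Given the past and $q_t$, the expectation of $S(\pi_{t-1},a_t)$ is at least $S(\pi_{t-1},q_t)$.

That theorem also requires the next query to have expected shrinkage at least $s_o$ whenever $\pi_t(g^*)\le1/2$. We call this the *running* shrinkage condition. In order to compare different values of $\beta$ on one instance, we use a version that mentions neither the run nor the target.

**Assumption 3.** For every distribution $\mu$ on $\mathcal G$ with $\max_g\mu(g)\le1/2$,
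$$\mathbb E_{q\sim\nu}[u(q;\mu)S(\mu,q)]\ \ge\ s_o\,\mathbb E_{q\sim\nu}[u(q;\mu)].$$

Throughout, we write
$$p_\pm=\frac{1\pm\lambda}2,\qquad \kappa=\frac{\beta^*}\beta,\qquad\theta=\frac{1-\kappa}{1+\kappa}=\frac{\beta-\beta^*}{\beta+\beta^*}.$$
Implied constants may depend on $\beta$ and $\lambda$. We will use Ville's inequality: a nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$.

## 3 Rates of convergence for any $\beta$

Define the weights $w_t(g)=\pi_t(g)/\pi_t(g^*)$. When $\beta>\beta^*$ these can grow in expectation, but small powers of them cannot.

**Lemma 1.** *For $0<r\le\kappa$, let $\gamma_r=(1-e^{-r\beta})(p_+-p_-e^{r\beta})\ge0$. Under Assumption 1, given the past, $q_t$ and $a_t$,*
$$\mathbb E[w_t(g)^r]\le w_{t-1}(g)^r\,(1-\gamma_r\mathbf 1[a_t\text{ hits }g]).$$

*Proof.* The weight of $g$ changes only if it is hit. In that case, let $p_1,p_2$ be the probabilities of the answers $g^*(a_t)$ and $g(a_t)$. The expected multiplier of $w(g)^r$ is $1-(1-e^{-r\beta})(p_1-p_2e^{r\beta})$. Since $p_1\ge p_2+\lambda$ and $p_2\le p_-$,
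$$p_1-p_2e^{r\beta}\ge\lambda-p_-(e^{r\beta}-1)=p_+-p_-e^{r\beta}.\qquad\square$$

For $\beta<\beta^*$ we can take $r=1$, as Nowak does [11]. Assumption 2 and the running condition then give $\Pr(T>t)\le e^{-\gamma_1s_ot}/\pi(g^*)$.

For larger $\beta$ there is a mismatch: progress is measured by $w^r$, while queries are chosen according to $w$. The next lemma bounds its effect. Write $\mu_r$ for the distribution proportional to $\mu(g)^r$, and $\mathrm{hit}(a)$ for the set of structures hit by $a$.

**Lemma 2.** *Suppose Assumption 3 holds, $\max_g\mu(g)\le1/2$, and $0<r<1$. Draw $q$ with probability proportional to $\nu(q)u(q;\mu)$, and then $a\in q$ by any rule with $\mathbb E[S(\mu,a)\mid q]\ge S(\mu,q)$. Then:*

*(a) $\mathbb E\,\mu_r(\mathrm{hit}(a))\ge s_oN^{-(1-r)}$.*

*(b) Under question-answering, $\mathbb E\,\mu_r(\mathrm{hit}(a))\ge2^{-12}s_o^3N^{-(1-r)/(1+r)}$.*

*Proof.* Let $F=\sum_g\mu(g)^r\le N^{1-r}$. Since $\mu_r\ge\mu/F$ and $\mu(\mathrm{hit}(a))\ge S(\mu,a)$,
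$$\mathbb E\,\mu_r(\mathrm{hit}(a))\ge s_o/F.\tag{2}$$
This proves (a), and also (b) when $F<4$.

For the rest of (b), measure the distance between two structures by the $\nu$-mass of the atoms on which they differ. Let $\Delta_0$ and $\Delta$ be the smallest and largest distances. We claim that $\Delta_0\ge s_o^2\Delta/128$.

Take a closest pair $g_1,g_2$, and take $g_3$ at distance at least $\Delta/2$ from $g_1$. If $g_3=g_2$, the claim is immediate. Otherwise, put mass $\epsilon=s_o/16$ on $g_3$ and split the rest equally between $g_1$ and $g_2$. For this distribution, $\mathbb E_\nu u\ge\epsilon\Delta/4$ and $\mathbb E_\nu[uS]\le\Delta_0+2\epsilon^2\Delta$. Assumption 3 gives the claim.

Now let $F\ge4$. The set $V=\{g:\mu_r(g)\ge1/(2N)\}$ has $\mu_r(V)\ge1/2$. Let $\mu'$ be $\mu_r$ conditioned on $V$, so that $\mu'\le2\mu_r\le2/F\le1/2$. For $g\in V$,
$$\mu(g)=(F\mu_r(g))^{1/r}\ge\xi\mu'(g)/2,\qquad\text{where }\xi=F^{1/r}(2N)^{-(1-r)/r}.$$
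By (1), it follows that $u(a;\mu)\ge\xi u(a;\mu')/4$. We also have $\mu_r(\mathrm{hit}(a))\ge S(\mu',a)/2$, $\mathbb E_\nu u(a;\mu)\le\Delta$, and $\mathbb E_\nu u(a;\mu')\ge\Delta_0/2$. Applying Assumption 3 to $\mu'$,
$$\mathbb E\,\mu_r(\mathrm{hit}(a))\ge\frac{\xi}{8\Delta}\,\mathbb E_\nu[u(a;\mu')S(\mu',a)]\ge\frac{\xi s_o\Delta_0}{16\Delta}\ge2^{-11}s_o^3\,\xi .$$
To finish, combine this with (2), using
$$\max(1/F,\xi)\ge F^{-1/(1+r)}\xi^{r/(1+r)}=(2N)^{-(1-r)/(1+r)}.\qquad\square$$

It remains to handle rounds in which one wrong structure holds most of the posterior. We do this by capping its mass, following an idea of Price and Zhou [12].

**Theorem 3.** *Under Assumptions 1–3, for every $\beta>0$,*
$$\mathbb E\,T=O\Big(s_o^{-1}N^{\max(0,1-\kappa)}\ln N\,\ln\frac N{\pi(g^*)}\Big).$$
*Under question-answering, we also have*
$$\mathbb E\,T=O\Big(s_o^{-3}N^{\max(0,\theta)}\ln N\,\ln\frac N{\pi(g^*)}\Big).$$

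*Proof.* Assume $T>0$, and take $r=\min(\kappa,1)(1-1/\ln N)$, so that $\gamma_r=\Omega(1/\ln N)$. Let $\Phi_t=\sum_gw_t(g)^r$, let $\Phi'_t$ be this sum without its largest term, and set $\Psi_t=\ln\Phi_t+\ln\Phi_t'$.

Before time $T$, the target has weight 1 and the other structures have total weight at least 1. Thus $\Phi_t,\Phi'_t\ge1$. A round changes each weight by a factor of at most $e^\beta$, so $\Psi_t\ge-2\beta$ for $t\le T$. Also, $\Psi_0\le2\ln(N/\pi(g^*))$.

Fix $t<T$ and a heaviest structure $g_0$. Form $\mu$ from $\pi_t$ by lowering the mass of $g_0$ to $\min(\pi_t(g_0),1-\pi_t(g_0))$ and renormalizing. Then $\max\mu\le1/2$. If $\mu\ne\pi_t$, then $g_0(a)$ is a most popular answer under both distributions, and so
$$S(\pi_t,a)=2(1-\pi_t(g_0))\,S(\mu,a)\quad\text{for all }a.$$
Thus the expert's rule satisfies the hypothesis of Lemma 2 for $\mu$. By (1), each query is at least a quarter as likely under $\pi_t$ as under $\mu$. Hence $\mathbb E\,\mu_r(\mathrm{hit}(a_{t+1}))\ge\chi/4$, where $\chi$ is the relevant bound in Lemma 2.

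Next, $\Phi'_{t+1}\le\sum_{g\ne g_0}w_{t+1}(g)^r$. Moreover, $\mu_r(g_0)\le w_t(g_0)^r/\Phi_t$, and $\mu_r(g)\le w_t(g)^r/\Phi'_t$ for $g\ne g_0$. By Lemma 1 and Jensen's inequality, conditionally on the past,
$$\mathbb E\,\Psi_{t+1}\le\Psi_t-\gamma_r\,\mathbb E\,\mu_r(\mathrm{hit}(a_{t+1}))\le\Psi_t-\gamma_r\chi/4 .$$
Optional stopping gives $\mathbb E\,T\le4(\Psi_0+2\beta)/(\gamma_r\chi)$. Replacing $r$ by $\min(\kappa,1)$ changes $\chi$ by only a constant factor. $\square$

The first bound also holds with the running condition in place of Assumption 3: take $\mu=\pi_t$ and use (2).

## 4 A lower bound under partial correction

An expert who picks the atom can return to one group of wrong structures until noise has lifted it above the others, and then do the same inside that group.

**Theorem 4.** *Let $\beta>\beta^*$ and $\epsilon>0$. There is a constant $s_o>0$, and there are instances with arbitrarily large $N$, binary atoms and a uniform prior, that satisfy Assumptions 1–3 and the running condition, and on which*
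$$\Pr(T\ge N^{1-\kappa-\epsilon})\ge1-\epsilon .$$

*Proof.* Take a complete $K$-ary tree of depth $d$, where $K$ is a large constant. Each leaf carries two wrong structures, its left and right *twins*. The target answers 0 to everything. Thus $N=2K^d+1$.

For each set $D$ of wrong structures, there are two atoms with value 1 exactly on $D$. Answers to the *noisy* one are flipped with probability $p_-$, and answers to the *exact* one are never flipped. Add atoms on which all structures agree, until the other atoms form a fraction $\omega=1/\lceil4Ke^{2\beta}\rceil$ of the total. There is one query $q$, which contains every atom. Any two structures differ on a fraction $\omega/2$ of the atoms, so by (1),
$$\tfrac\omega4(1-\max_g\mu(g))\le S(\mu,q)\le\omega(1-\mu(g^*)).\tag{3}$$

Identify each node with the set of structures below it. The expert runs the following procedure from the root.

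> **Explore($v$).** If $v$ is a leaf, return. Otherwise, let $W$ be the current total weight of $v$. For each child $x$ in turn:
> - Answer the noisy atom of $x$ until the weight of $x$ is below $W/K$ or at least $2W$.
> - In the second case, call Explore($x$). Then answer the exact atom of $x$ until its weight is below $W/K$.

Afterwards, the expert alternates between the exact atoms for all left twins and for all right twins.

By induction, when Explore($v$) is called, the structures in $v$ have equal weights and those outside $v$ weigh at most $W$ in total. Each child is left with weight in $[e^{-\beta}W/K,\,W/K)$. So whenever an atom of $x$ is answered, $x$ has weight in $[W/K,\,2e^\beta W]$ and its complement has weight in $[e^{-\beta}W/2,\,2W]$. The shrinkage of this atom is therefore at least $\omega$.

Twins have equal weights during the exploration, and are within a factor $e^\beta$ afterwards. Hence the later atoms have shrinkage at least $(1-\pi_t(g^*))/(1+e^\beta)$, and no wrong structure ever has mass above $e^\beta/(1+e^\beta)$. By (3), Assumptions 2 and 3 and the running condition hold with $s_o=\omega/(4+4e^\beta)$.

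A child is explored when a walk with upward probability $p_-$ reaches $h=\lceil\ln(2K)/\beta\rceil$ before $-1$. This has probability
$$\frac{1-e^{-\beta^*}}{e^{\beta^*h}-e^{-\beta^*}}=\Omega(K^{-\kappa}).$$
The explored nodes thus form a branching process with binomial offspring of mean $m=\Omega(K^{1-\kappa})$. The number of explored leaves has mean $m^d$ and variance at most $m^{2d}/(m-1)$. It is therefore at least $m^d/2$ with probability at least $1-4/(m-1)$.

Each explored leaf costs at least one round. Throughout the exploration, the wrong structures weigh at least $e^{-\beta}(N-1)/2>1$, so time $T$ has not been reached. Taking $K$ and then $d$ large completes the proof. $\square$

This expert is adversarial and the query is very large. The next construction has neither feature.

## 5 A lower bound under question-answering

Fix $\beta>\beta^*$. We would like QBC to carry out a recursive exploration of its own accord. The obstacle is that a wrong group that rises to the top normally has close rivals. QBC then asks questions that separate them, and the group soon falls.

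We therefore use two kinds of atoms. *Lotteries* lift one member of a batch, and *sweeps* remove its rivals while leaving the winner alone. Roughly, there are $L$ batches of weight $1/L$, and a winner needs weight $L$ to hold the algorithm's attention. The luckiest of $M$ members gains a factor $M^{1/\kappa}$, so we need $M^{1/\kappa-1}=L^2$. One level of recursion then multiplies the number of rounds by $L$ and the number of structures by $LM=L^{1/\theta}$.

### 5.1 The instance

Fix an integer $k\ge21$. The depth $d$ tends to infinity, and implied constants may now depend on $k$. Set $\ell=\ln d$ and
$$L=d^k,\quad B=d^{k-11},\quad M=\lceil L^{2\kappa/(1-\kappa)}\rceil,\quad\alpha=\frac d{LM},\quad\varphi=\ell^{-1/2},\quad\zeta=e^{-\ell^{0.9}}.$$
Then $M\alpha=d/L$, $\alpha M^{1/\kappa}=\Theta(dL)$, and $BM\alpha=d^{-10}$. We leave $\nu$ and the prior unnormalized.

We define weighted classes $\mathcal H_0,\dots,\mathcal H_d$. Each has a *root* $o$, of weight 1, that is 0 on all the atoms of the class. The class $\mathcal H_0$ has only its root, and no atoms.

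The class $\mathcal H_j$ consists of a root and $B$ *batches*, each with $M$ *members*. A member $x$ consists of:

- a copy of $\mathcal H_{j-1}$, with root $o_x$ and with all weights multiplied by $\alpha$;
- one more structure $z_x$, the *decoy*, of weight $\alpha$.

Each copy brings its own atoms, which keep their measure and are 0 outside the copy. In addition, every subset $D$ of the members of a batch has two atoms.

- The *lottery* is 1 exactly on the copies and decoys of the members in $D$. Its measure is $\varphi^{|D|}(1-\varphi)^{M-|D|}$.
- The *sweep* is 1 exactly on all the decoys of the batch and the copies of its members outside $D$. Its measure is $\zeta\,(\ell^{-2})^{|D|}(1-\ell^{-2})^{M-|D|}$. We say that it *spares* $D$.

By induction, a batch has weight at most $3d/L$, and the non-root structures of $\mathcal H_j$ weigh at most $3d^{-10}$ in total. Each structure is 1 on atoms of total measure at most $j(\varphi+\zeta)\le d$.

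Finally, $\mathcal G$ is $\mathcal H_d$ together with an all-zero target $g^*$ of weight $L^{-2}$. One more atom $a_0$, of measure 1, is 1 on all of $\mathcal H_d$. Every answer is flipped independently with probability $p_-$.

**Lemma 5.** *For large $d$, this instance satisfies Assumption 3 with $s_o=1/L$.*

The proofs of Lemmas 5, 6 and 7 are in the appendix.

### 5.2 Continuous time

For a set of weighted structures, consider the following *process*. For each ordered pair $(g,g')$ and each atom $a$ with $g(a)=1$ and $g'(a)=0$, an *event* occurs at rate $\nu(a)w(g)w(g')$. At the event, the weights of all structures that are 1 on $a$ are multiplied by a common factor. This factor is $e^\beta$ with probability $p_-$ (a wrong answer), and $e^{-\beta}$ otherwise.

The total rate of $a$ is proportional to $\nu(a)$ times its uncertainty. So on $\mathcal G$, the sequence of events is exactly a run of QBC. Since $\sum_gw(g)^\kappa$ is a martingale, the weights are almost surely bounded, and there are finitely many events in finite time.

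This clock has the advantage that the rate of a pair does not depend on any other weight. We drive each triple $(g,g',a)$ by its own Poisson random measure. If some pairs are forbidden, the resulting *reduced* process agrees with the original until the first forbidden event. Given the reduced process, the chance of such an event by time $t$ is at most the integral of the forbidden rates along it. In $\mathcal H_j$, the total rate of events between disjoint sets $U$ and $U'$ is at most
$$2d\,w(U)\,w(U').\tag{4}$$

All estimates below are uniform in $j\le d$. The first says that batches are light on average, because a heavy batch is quickly knocked down.

**Lemma 6.** *Run the process on the root and any collection of batches of $\mathcal H_j$. Let $J(t)$ be the total weight of these batches. For large $d$ and all $t\le L$:*

*(a) $\mathbb E\int_0^tJ\le12d^{-7}t$.*

*(b) If there is just one batch, $\mathbb E\,J(t)\le9d^4/L$.*

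Call a run of the process on all of $\mathcal H_j$ over $[0,L]$ *good* if it has at least $(B/d)^j-1$ events and
$$\int_0^tJ\le d^{-5}t\quad\text{for all }t\le L.\tag{5}$$
Our aim is to show that good runs are typical.

### 5.3 One batch

We first study the *lottery chain*. This is the process on $o$ and the $2M$ structures $o_x,z_x$ of one batch, with lotteries as the only atoms. Here $o_x$ and $z_x$ have a common weight $c_x$. Write
$$C=\sum_xc_x,\qquad R=1+C-c_{\max},\qquad\rho=c_{\max}/R .$$
We call a heaviest member the *leader*, and $\rho$ its *lead*.

Given the pair $(g,g')$ of an event, the set $D$ contains the member of $g$, and omits that of $g'$ if $g'\neq o$. We call these members *forced*. Every other member lies in $D$ independently with probability $\varphi$. The total rate satisfies
$$2\varphi CR\ \le\ \sum_x2\varphi c_x\big(1+2(1-\varphi)(C-c_x)\big)\ \le\ 4\varphi R(2c_{\max}+R).\tag{6}$$

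**Lemma 7.** *For some $n=\Theta(\ell^{3/2})$, the following hold in the lottery chain with probability $1-o(1)$.*

*(a) During the first $n$ steps, $C\ge M\alpha\,e^{-O(\sqrt\ell)}$ and $\rho\le e^{\beta\ell^{0.8}}$.*

*(b) After step $n$, $c_{\max}\ge\alpha M^{1/\kappa}e^{-O(\ell^{0.9})}$ and $C\le\alpha(\ell M)^{1/\kappa}$.*

The next lemma is the heart of the construction. With reasonable probability, a batch produces a winner whose copy of $\mathcal H_{j-1}$ goes through an entire run undisturbed.

**Lemma 8.** *Suppose that a run on $\mathcal H_{j-1}$ is good with probability at least $1/2$. Then, with probability at least $d^{-o(1)}$, the process on the root and one batch of $\mathcal H_j$ has at least $(B/d)^{j-1}$ events by time $L$.*

*Proof.* Call an event *plain* if it is an event of the lottery chain. While all events have been plain, the weights within each copy keep their initial proportions. The other events then have total rate $O((\zeta+d^{-9})\,C(1+C))$. Since $1+C=R(1+\rho)$, (6) shows that the odds against the next event being plain are
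$$O(\zeta(1+\rho)/\varphi).\tag{7}$$

*Stage 1: the lottery.* By Lemma 7(a) and (7), with probability $1-o(1)$ the first $n$ events are plain and the conclusions of Lemma 7 hold. Let $x$ be the leader at this point. Its lead is at least $e^{-O(\ell^{0.9})}$.

*Stage 2: building a lead.* A *boost* is a plain event with a wrong answer in which $x\in D$ and $\sum_{y\in D\setminus\{x\}}c_y\le R/2$. A boost keeps $x$ the leader and multiplies $\rho$ by at least $2e^\beta/(1+e^\beta)>1$.

We claim that a plain event is a boost with probability $\Omega(\varphi)$.

- If $\rho\ge1/4$, then by (6), $g$ belongs to $x$ with probability at least $\rho/(4\rho+2)\ge1/12$.
- If $\rho<1/4$, then $g'$ belongs to $x$ with probability at most $1/2$, since the reversed pair has the same rate. Otherwise $x\in D$ with probability at least $\varphi$, and the member $y$ of $g$ has $c_y\le R/4$.

In both cases, Markov's inequality shows that the unforced members of $D\setminus\{x\}$ contribute at most $R/4$ with probability at least $1-4\varphi$. The answer is independently wrong with probability $p_-$, and the claim follows.

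By (7), while $\rho<\ell^6/\zeta$, the next event is a boost with probability at least $\ell^{-O(1)}$. It takes $O(\ell^{0.9})$ consecutive boosts to reach $\rho\ge\ell^6/\zeta$, at which point the stage ends. So the stage succeeds with probability at least $e^{-O(\ell^{0.9}\ln\ell)}=d^{-o(1)}$. The leader then has weight $c:=c_x=Ld^{1+o(1)}$.

Given the events of these two stages, their $O(\ell^{3/2})$ holding times are exponential, with rates at least $2\varphi C\ge d^{1-o(1)}/L$. With conditional probability $1-o(1)$, they add up to at most $L/2$.

*Stage 3: the sweep.* This stage lasts for time $L/c^2$. Consider the reduced process that allows only the pairs inside the copy of $x$, and the pair $(z_x,o_x)$.

Events of the pair $(z_x,o_x)$ are sweeps that spare $x$, so they do not affect its copy. The two parts of the reduced process are therefore independent. The copy follows the process on $\mathcal H_{j-1}$ at speed $c^2$. It completes a run of length $L$, which is good with probability at least $1/2$.

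Let $z(t)$ be the weight of $z_x$ and $Y(t)$ the total weight of the other members, with time measured from the start of the stage. Initially $z=c$ and $Y/z\le3R/c\le3\zeta\ell^{-6}$. Sweeps occur at rate $\zeta\ell^{-2}cz$, and under them $\beta^{-1}\ln z$ is a $\pm1$ walk with drift $-\lambda$. For a suitable $n'=O(\ell)$, the following hold together with probability $\Omega(1)$.

1. *The walk never exceeds its initial value. In its first $n'$ steps, it reaches $z\le1$ and never rises more than $\sqrt\ell$ above an earlier value.* The first assertion has probability $1-e^{-\beta^*}$, and the second has probability $1-o(1)$.
2. *There are at most $n'$ sweeps, and $c\int z\,dt=O(\ell^3/\zeta)$.* Once $z\le1$, the chance of a further sweep in this stage is at most $L/c=o(1)$. The integrated rate is then at most the $(n'+1)$st arrival time of a unit Poisson process, which is $O(\ell)$ with probability $1-o(1)$.
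3. *Throughout, $Y/z\le\zeta\ell^{-5}$.* A sweep spares each other member with probability $\ell^{-2}$, so it multiplies $Y/z$ by at most $1+e^\beta\ell^{-2}$ in expectation. Over $n'$ sweeps, Ville's inequality bounds the failure probability by $O(1/\ell)$.

Suppose these hold and the run of the copy is good. We check that the forbidden rates have integral $o(1)$. Call the non-root structures of the copy of $x$ its *interior*.

A forbidden pair that avoids the interior involves $o$ or another member. Decoys and roots of the members' copies are 1 on atoms of measure at most 1, and the other copies still have their initial proportions. So these pairs have total rate $O(c(1+Y))$. By items 2 and 3, its integral is $O(L/c+\ell^{-2})=o(1)$.

For the remaining pairs, use the copy's own time $v=c^2t\in[0,L]$. The interior has weight $cJ(v)$, where $J$ satisfies (5). By items 1 and 2, $z\le c$ and
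$$t\,z(t)\le e^{\beta\sqrt\ell}\int z\,dt\le d^{o(1)}/c .$$
Since $Y\le z$ and $L\le c$, this gives $(1+z+Y)/c\le d^{o(1)}\min(1,1/v)$. By (4), the integrated rate is at most
$$2d\int_0^LJ(v)\,\frac{1+z+Y}{c}\,dv\le d^{1+o(1)}\int_0^LJ(v)\min(1,1/v)\,dv\le d^{-4+o(1)}(1+\ln L)=o(1).$$
The last inequality is integration by parts with (5).

Stage 3 therefore succeeds with probability $\Omega(1)$. It contributes at least $(B/d)^{j-1}-1$ events, and Stage 1 contributes at least one more. $\square$

### 5.4 All batches

Batches are heavy only for short periods, so they seldom get in each other's way.

**Lemma 9.** *Uniformly in $j\le d$, a run on $\mathcal H_j$ is good with probability $1-o(1)$.*

*Proof.* The case $j=0$ is trivial. The inductive step uses only that the probability for $j-1$ is at least $1/2$, so errors do not accumulate.

For each batch, define its *free* process to be the process on the root and that batch alone, driven by the same Poisson measures. The root has constant weight, and different free processes use disjoint sets of pairs. Hence they are independent. Call a batch *productive* if its free process has at least $(B/d)^{j-1}$ events by time $L$. By Lemma 8 and a Chernoff bound, at least $2B/d$ batches are productive with probability $1-o(1)$.

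Call a batch *disturbed* if some event by time $L$ pairs it with another batch. Forbidding these pairs for one batch leaves two independent processes: its free process, and the process on the root and the other batches. By (4) and Lemma 6, the batch is disturbed with probability at most
$$2d\cdot\frac{9d^4}L\cdot12d^{-7}L=216\,d^{-2}.$$
By Markov's inequality, at most $B/d$ batches are disturbed, with probability $1-O(1/d)$. An undisturbed batch follows its free process. So at least $B/d$ batches each contribute $(B/d)^{j-1}$ events.

It remains to check (5). With probability $1-O(d^{-9})$ there is no event before time 1, which covers $t\le1$. At each of the $O(\ell)$ times $t=2^{-i}L\ge1$, Lemma 6(a) gives $\int_0^tJ\le d^{-5}t/2$ except with probability $24d^{-2}$. These times cover $1\le t\le L$ by monotonicity. $\square$

**Theorem 10.** *Let $\beta>\beta^*$ and $\epsilon>0$. There is a constant $k$, and a sequence of binary question-answering instances with $N\to\infty$, such that:*

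- *every answer is flipped independently with probability $(1-\lambda)/2$;*
- *every structure has prior mass at least $N^{-2}$;*
- *Assumption 3 holds with $s_o=(\ln N)^{-k}$;*
- *QBC with parameter $\beta$ has $\Pr(T\ge N^{\theta-\epsilon})\to1$.*

*On the same instances, QBC with any fixed parameter in $(0,\beta^*]$ has $\mathbb E\,T\le\mathrm{polylog}\,N$, for every choice of target.*

*Proof.* Use the instance of Section 5.1. Forbidding the pairs that involve $g^*$ leaves the process on $\mathcal H_d$, whose run is good with probability $1-o(1)$. Along a good run, the forbidden rates have integral at most
$$(d+1)L^{-2}\int_0^L(1+J)=o(1).$$
Until a forbidden event occurs, the root outweighs $g^*$. Thus $T\ge(B/d)^d-1=d^{(k-12)d}-1$ with probability $1-o(1)$.

Let $K=BM=(1+o(1))\,d^{k/\theta-11}$. Then $2K^d\le N\le3K^d$, so this lower bound is $N$ to the power
$$\frac{k-12}{k/\theta-11}-o(1).$$
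This exceeds $\theta-\epsilon$ when $k$ is large.

Since $\alpha=d^{-10}/K\ge K^{-2}$, the smallest prior mass is at least $\alpha^d/2\ge N^{-2}$. Lemma 5 gives Assumption 3, as $L=d^k\le(\ln N)^k$. The last assertion is Theorem 3. $\square$

Theorems 3, 4 and 10 together establish the table in the introduction.

## 6 Related work

**Noisy active learning.** Multiplicative updates for noisy search go back at least to Burnashev and Zigangirov [1]. Apart from [3], the closest result is Nowak's analysis of generalized binary search [11]. He obtains logarithmic query complexity when the assumed noise rate exceeds the true one, which in our notation is $\beta<\beta^*$. The case $r=1$ of Lemma 1 is essentially his calculation. Tosh and Hsu [14] analyze a diameter-based algorithm with the same update under $\beta\le\lambda/10$. Price and Zhou [12] treat agnostic learning with a small constant update, and the two-term potential in Theorem 3 is adapted from theirs. We know of no earlier matching bounds for QBC above $\beta^*$.

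**Learning rates in Bayesian inference.** The inequality $\beta\le\beta^*$ is an instance of the central condition [5]. It is known that too large a learning rate can prevent a posterior on an infinite class from concentrating; see Grünwald [7] and Koolen [9]. Those examples use passively sampled data. In Theorem 10 the class is finite, and the delay comes from the learner's own choice of queries. At the Bayes value, Lattimore, Hutter and Sunehag [10] prove a tight $\ln^2N$ bound on cumulative expected information gain, which parallels Theorem 3 at $\beta=\beta^*$.

**Techniques.** Sums of fractional powers of weights are a standard tool for posterior consistency [15]. The exploration in Section 4 resembles the search of an incorrect subtree in sequential decoding [8]. The count of lucky members in Lemma 7 is the usual one for the random energy model [4].

**Open problems.** Our lower bounds need small shrinkage: a constant depending on $\beta,\lambda,\epsilon$ in Theorem 4, and $1/\mathrm{polylog}\,N$ in Theorem 10. We have not determined the exponents for a prescribed constant $s_o$, or whether Theorem 10 holds with a uniform prior. It would also be interesting to know where queries of bounded size fall between the two exponents.

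## A Deferred proofs

### A.1 Proof of Lemma 5

Let $\max\mu\le1/2$. Any two structures differ on atoms of measure at most $2(d+1)$, so $\sum_a\nu(a)u(a;\mu)\le2(d+1)$. It therefore suffices to show that $\sum_a\nu(a)u(a;\mu)S(\mu,a)\ge d^{-o(1)}/B$. If $\mu(g^*)\ge1/4$, then $a_0$ alone contributes at least $1/16$.

Otherwise $\mu(\mathcal H_d)>3/4$. Among $\mathcal H_d$ and the copies nested in it, take a smallest one $U$ with mass above $3/4$. It is not a single structure. Partition $\mathcal G$ into cells: the $BM$ copies immediately inside $U$, their $BM$ decoys, and one cell for everything else. The last cell consists of the root of $U$ and the complement of $U$. Every cell has mass at most $3/4$, so two draws from $\mu$ fall in different cells with probability at least $1/4$.

The lotteries and sweeps of the batches of $U$ are constant on cells, and have total measure at most $2B$. Those that separate any two given cells have measure at least $\zeta\ell^{-2}$. Indeed, sweeps separate a copy from its own decoy, and lotteries handle all other cases. Summing over these atoms gives $\sum\nu u\ge\zeta\ell^{-2}/4$. By (1) and the Cauchy–Schwarz inequality,
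$$\sum\nu\,uS\ge\frac12\sum\nu u^2\ge\frac{(\zeta\ell^{-2}/4)^2}{4B}=\frac{d^{-o(1)}}B.\qquad\square$$

### A.2 Proof of Lemma 6

Fix a batch, with weight $W(t)$ and initial weight $m\le3d/L$. Let $\tau$ be the time of the first event whose structure $g$ lies in this batch. The batch is unchanged before $\tau$. We claim that, given the history up to $\tau$,
$$\mathbb E\int_\tau^{\tau+L}W\le d^2.\tag{8}$$

Let $Q(t)$ count the events in $(\tau,t]$ that have $g'=o$ and use one of the $2^M$ lotteries of this batch. They occur at rate $\varphi W$, and each one hits any given structure of the batch with probability at least $\varphi$.

Take $r=\kappa/2$ and $\eta=(1-\gamma_r\varphi)^{1/2}$, and let $\Phi$ be the sum of $w(g)^r$ over the batch. By Lemma 1, $\Phi\,\eta^{-2Q}$ is a supermartingale after $\tau$, and it starts below $Ne^\beta$. Except with probability $\eta^i$, it stays below $Ne^\beta\eta^{-i}$. In that case, $W\le\Phi^{1/r}\le(Ne^\beta\eta^i)^{1/r}$ whenever $Q=i$. Therefore
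$$\Pr(Q(\tau+L)>i)\le\min\big(1,\ \eta^i+L(Ne^\beta\eta^i)^{1/r}\big).$$
Summing over $i$ gives $\mathbb E\,Q(\tau+L)=O(\varphi^{-1}\ln(NL))$. Since $\ln N=O(d\ell)$, the left side of (8) is $\mathbb E\,Q(\tau+L)/\varphi=O(d\ell^2)$. This proves the claim.

For (a), let $I=\mathbb E\int_0^tJ$, which is finite by (8). The first event of a batch occurs at rate at most $dm(1+J)$, so $\Pr(\tau\le t)\le dm(t+I)$. Summing (8) over the batches,
$$I\le Bmt+d^3Bm(t+I).$$
As $d^3Bm\le3d^{-7}\le1/2$, we get $I\le4d^3Bmt\le12d^{-7}t$.

For (b), $\tau$ is exponential with rate at most $2dm$, and is independent of the evolution that follows it. Bounding its density by $2dm$ and using (8), we get $\mathbb E\,W(t)\le m+2d^3m\le9d^4/L$. $\square$

### A.3 Proof of Lemma 7

Write $c_x=\alpha e^{\beta h_x}$, and call the integer $h_x$ the *height* of $x$. Take
$$n=\Big\lfloor\frac{\ln M-\ell^{0.9}}{\beta^*\lambda\varphi}\Big\rfloor=\Theta(\ell^{3/2}).$$

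*Lower bounds on the weights.* Let $\sigma_i=+1$ if the $i$th answer is wrong, and $\sigma_i=-1$ otherwise. Generate each set $D$ by including every member independently with probability $\varphi$, and then overwriting the forced members. The *virtual* height of a member ignores this overwriting. It is $\tilde h_t=\sum_{i\le t}\sigma_iX_i$, where the $X_i$ are independent Bernoulli($\varphi$) variables. Given the answers, different members have independent virtual heights. Through step $n$, virtual and true heights agree for all but $2n$ members.

By Hoeffding's inequality, with probability $1-o(1)$ the number of wrong answers among the first $t$ is $p_-t+O(\ell)$ for all $t\le n$. Fix such answers. We have $\varphi\ell+\varphi^2n=O(\sqrt\ell)$ and $p_-e^{\beta^*}+p_+e^{-\beta^*}=1$, so
$$\ln\mathbb E\,e^{\beta^*\tilde h_t}=\varphi\sum_{i\le t}(e^{\beta^*\sigma_i}-1)+O(\varphi^2n)=O(\sqrt\ell).$$

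Tilt the law of the $X_i$ by $e^{\beta^*\tilde h_t}$. They remain independent, with means $\varphi e^{\beta^*\sigma_i}+O(\varphi^2)$. Under the tilted law, $\tilde h_t$ has mean $\lambda\varphi t+O(\sqrt\ell)$ and variance $O(\ell)$. Applying Chebyshev's inequality and undoing the tilt,
$$\Pr\big(\tilde h_t\ge\lambda\varphi t-O(\sqrt\ell)\big)\ge e^{-\beta^*\lambda\varphi t-O(\sqrt\ell)}.$$

For $t\le n$, the expected number of such members is at least $e^{\ell^{0.9}-O(\sqrt\ell)}$, which is far larger than $n$. By Chernoff and union bounds, with probability $1-o(1)$, at every step $t\le n$ at least $Me^{-\beta^*\lambda\varphi t-O(\sqrt\ell)}$ members have true height at least $\lambda\varphi t-O(\sqrt\ell)$. Since $\beta>\beta^*$, these members give the bound on $C$ in (a). Taking $t=n$ gives the bound on $c_{\max}$ in (b).

*Upper bound on the weights.* The sum $\sum_xc_x^\kappa$ has mean $M\alpha^\kappa$, and it is at least $C^\kappa$. Markov's inequality gives the bound on $C$ in (b), with failure probability at most $1/\ell$.

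*Upper bound on the lead.* We first show that if $c_x\ge c_y$, then $x$ is at least as likely as $y$ to lie in the next set $D$. The probability of $D$ is proportional to its measure times $f(2\sum_{x'\in D}c_{x'})$, where $f(v)=v(1+2C-v)$. Let $V$ be twice the sum of $c_{x'}$ over a Bernoulli($\varphi$) subset of the members other than $x$ and $y$. Then $\Pr(x\in D)-\Pr(y\in D)$ is a positive multiple of
$$\mathbb E[f(V+2c_x)-f(V+2c_y)]=2(c_x-c_y)\big(1+2(1-2\varphi)(C-c_x-c_y)\big)\ge0 .$$
Since $\mathbb E\,\sigma_i<0$, the difference $h_x-h_y$ is a supermartingale while it is positive. Its increments are at most 1 in absolute value.

Now suppose that by step $n$ some member $x$ is $\ell^{0.8}$ higher than all the others. Consider the step at which $x$ last became the sole leader. At that step it was exactly 1 above the runner-up $y$, with ties broken by index. The difference $h_x-h_y$ then reached $\ell^{0.8}$ before returning to 0. By Azuma's inequality and a union bound over the starting and ending steps, this has probability at most
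$$n^2e^{-\Omega(\ell^{1.6}/n)}=n^2e^{-\Omega(\ell^{0.1})}=o(1).$$
Since $R$ is at least the weight $c_y$ of the runner-up, we conclude that $\rho\le e^{\beta\ell^{0.8}}$ throughout. $\square$
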